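\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{The Sharp Sample Complexity of Graph-Structured Multi-task Regression and a Gaussian Comparison Method for Shared Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-guided fused lasso (GFlasso) regresses $K$ outputs on one input matrix and fuses the coefficients of outputs that are adjacent in a signed weighted graph. We determine how many noiseless Gaussian samples it needs to recover the coefficients. For every graph and every coefficient matrix, the probability of recovery passes from nearly zero to nearly one at a sample size $N^*$ given by a variational formula over $K\times K$ covariance matrices. The relative width of the transition is $O((K^4/N^*)^{1/7})$ whenever this quantity is small, for any number of inputs. Because the tasks share their design, the known theory of statistical dimension does not apply. We prove a comparison theorem for matrix-valued convex--concave Gaussian problems, which gives the threshold for every polyhedral convex penalty. The result extends to graphs computed from the observed output correlations. For very sparse coefficients, the formula reduces to a maximum over signed cuts. In that regime a suitable graph saves a factor of order $K$ in samples over lasso, and no graph costs more than a factor of two.
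\end{abstract}

\section{Introduction}

In genetic association studies and similar applications, many outputs are measured on the same individuals. The regression tasks then have a common design matrix, and the expensive resource is its number of rows. Chen, Kim, Lin, Carbonell and Xing \cite{Chen} studied GFlasso for this setting. They showed by simulation that fusing correlated outputs helps to find the relevant inputs, and that spurious edges do little harm. Their statistical theory keeps the number of inputs fixed as the sample size grows. It leaves open how many samples GFlasso needs in high dimensions, and how that number depends on the graph.

For a single task, the corresponding question has a precise answer. A convex program with a Gaussian design undergoes a phase transition at the statistical dimension of its descent cone \cite{DT,Stojnic,CRPW,ALMT}. The general proofs use either conic integral geometry or Gordon's inequality \cite{Gordon,TOH}, and neither is available for a shared design. The kernel of $H\mapsto XH$ is far from a uniformly random subspace of matrices. Gordon's inequality requires a product of two overlap deficits to be nonnegative. With several tasks these deficits are nonsymmetric matrices, and the trace of their product can have either sign.

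We make two main contributions. The first is a formula for the recovery threshold of GFlasso on an arbitrary signed weighted graph, with nonasymptotic guarantees on both sides. It is an instance of a theorem about convex cones that extends the phase transition of \cite{ALMT} from one task to $K$ tasks with a shared design. The second is the comparison theorem behind it, which takes the place of Gordon's inequality.

The closest sharp result for a shared design is due to Obozinski, Wainwright and Jordan \cite{OWJ}. They found the support recovery threshold of the $\ell_1/\ell_2$ penalty, which is a sparsity-overlap function times a logarithm. Related thresholds for block penalties with task-specific designs appear in \cite{NW,JRS,WLX}. For fusion across tasks, Li and Li \cite{LL} obtain minimax rates up to constants on the complete graph with independent designs, and Lin, Zeng and Zhang \cite{LZZ} prove consistency when the sample covariance has a nonsingular limit. Exact asymptotics for matrix-valued convex estimators have been obtained by approximate message passing \cite{Loureiro} and by the Kac--Rice formula \cite{AMS}, for fixed $K$ and proportionally growing dimensions. The extension of Gordon's theorem in \cite{Akh} concerns independent Gaussian blocks. To our knowledge, no earlier result locates the shared-design threshold for GFlasso or for a general cone, even when $K=2$.

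Section 2 sets up the problem and Section 3 states the threshold. Section 4 presents the comparison method. Section 5 evaluates the threshold for sparse coefficients, Section 6 gives examples, and Section 7 concludes. Detailed proofs are in the Appendix.

\section{Preliminary: GFlasso and Exact Recovery}

Let $X\in\R^{N\times J}$ have independent standard Gaussian entries. The coefficient matrix $B\in\R^{J\times K}$ has rows $\beta^j$ and columns $\beta_a$. A graph on the $K$ outputs has edges $e=(a,b)$ with nonzero real weights $r_e$. For $\lambda>0$ and $\gamma\ge0$, the GFlasso penalty is
\[
\Omega(B)=\sum_{j=1}^J\omega(\beta^j),\qquad
\omega(h)=\lambda\|h\|_1+\gamma\sum_{e=(a,b)}|r_e|\,|h_a-\sign(r_e)h_b| .
\]
We observe $Y=XB$, and say that GFlasso \emph{recovers} $B$ if $B$ is the unique solution of
\[
\min_{B'}\ \Omega(B')\quad\text{subject to}\quad XB'=Y .
\]
This is the limit of the penalized estimator as the noise and the overall penalty level vanish.

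Let $\cD=\partial\Omega(B)$, and put
\begin{equation}\label{eq:cone}
f(H)=\max_{V\in\cD}\ip{V}{H},\qquad \cC=\{H:f(H)\le0\},
\end{equation}
where $\ip VH=\Tr(V^TH)$. Since $\Omega$ is piecewise linear, $\Omega(B+H)=\Omega(B)+f(H)$ for small $H$. Hence recovery holds exactly when no nonzero $H\in\cC$ satisfies $XH=0$. We study this event for an arbitrary nonempty compact convex set $\cD\subset\R^{J\times K}$. It is unaffected by a \emph{change of task coordinates} $H\mapsto HP$, $V\mapsto VP^{-T}$ with $P$ invertible.

We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The letters $c,C$ denote positive universal constants, and $G$ denotes a standard Gaussian matrix with $K$ columns. The law of a $p\times K$ matrix with independent $N(0,R)$ rows is $\cN_p(R)$. For a compact set $\cT\subset\R^{p\times K}$ containing $0$, define
\[
w_\cT(R)=\E\max_{W\in\cT}\ip{Z}{W},\qquad Z\sim\cN_p(R).
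\]
By Jensen's inequality, $w_\cT$ is nondecreasing in the semidefinite order. For $Q,R\succeq0$, let
\[
F(Q,R)=\|Q^{1/2}R^{1/2}\|_*=\tfrac12\inf_{\Lambda\succ0}\big(\ip Q\Lambda+\ip R{\Lambda^{-1}}\big).
\]
This function is nondecreasing in both arguments, and $F(I,R)=\Tr R^{1/2}$. For random matrices $U,V$, the second expression and the triangle inequality give, respectively,
\begin{equation}\label{eq:fid}
\E\ip UV\le F(\E U^TU,\E V^TV),\qquad F(Q+Q',R)\le F(Q,R)+F(Q',R).
\end{equation}

We use the following standard facts \cite{Ver}. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. For $m\ge K$, the expected extreme singular values of an $m\times K$ standard Gaussian matrix lie between $\sqrt m-\sqrt K$ and $\sqrt m+\sqrt K$.

\section{Sample Complexity of GFlasso with a Shared Design}

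Define the threshold
\begin{equation}\label{eq:Nstar}
N^*=\inf\Big\{n:\ \E\,(Z-V)^T(Z-V)\preceq nR\ \text{ for some }R\succ0,\ Z\sim\cN_J(R),\ V=V(Z)\in\cD\Big\}.
\end{equation}
It is invariant under changes of task coordinates. Taking $R=tI$ with $t\to\infty$ shows that $N^*\le J$. When $K=1$, it is the familiar quantity $\inf_{\tau>0}\E\,\mathrm{dist}^2(G,\tau\cD)$ of \cite{Stojnic,CRPW,ALMT}. For $K>1$, the scale $\tau$ becomes a covariance across tasks, and the squared distance must be small in every direction of the task space.

\begin{theorem}\label{thm:main}
Let $\cD\subset\R^{J\times K}$ be nonempty, compact and convex, and define $\cC$ and $N^*$ by \eqref{eq:cone} and \eqref{eq:Nstar}. Let $0<\epsilon<1$ and $N\ge CK^4\epsilon^{-7}$. With probability at least $1-2e^{-c\epsilon^3N}$:
\begin{enumerate}
\item[(i)] if $N^*\le(1-\epsilon)N$, no nonzero $H\in\cC$ satisfies $XH=0$;
\item[(ii)] if $N^*\ge(1+\epsilon)N$, some nonzero $H\in\cC$ satisfies $XH=0$.
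\end{enumerate}
In particular, for every graph, every $\lambda,\gamma$ and every $B$, GFlasso recovers $B$ in case (i) and fails to recover it in case (ii).
\end{theorem}

For GFlasso, $\cD$ is the product of the sets $\partial\omega(\beta^j)$. The minimax theorem therefore turns \eqref{eq:Nstar} into a formula involving only $K$-dimensional integrals:
\begin{equation}\label{eq:rows}
N^*=\inf_{R\succ0}\ \max_{\Lambda\succeq0,\ \ip\Lambda R=1}\ \sum_{j=1}^J\E\min_{v\in\partial\omega(\beta^j)}(z-v)^T\Lambda(z-v),\qquad z\sim N(0,R).
\end{equation}
The $j$-th term depends on $\beta^j$ only through the signs of its entries and of its signed edge differences. If the penalty and the proportions of these sign patterns are fixed while $J\to\infty$, then $N^*/J$ is constant. Thus \eqref{eq:rows} is the counterpart for GFlasso of the Donoho--Tanner curve.

Theorem \ref{thm:main} applies in the same way to any polyhedral convex penalty, such as $\ell_1/\ell_\infty$ or fusion over both inputs and outputs. For other finite convex penalties, (i) still gives recovery, and (ii) gives a feasible direction along which the penalty does not grow to first order. Inputs with covariance $\Sigma\succ0$ are covered by replacing $\cD$ with $\Sigma^{-1/2}\cD$.

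Some restriction on $K$ is necessary at this level of generality. Let $J=K$, and let $\cD$ be the Frobenius unit ball of symmetric matrices. Then $\cC$ consists of the skew-symmetric matrices, and $R=tI$ with $t\to0$ gives $N^*\le(K-1)/2$. However, whenever $N\le K-2$, there are independent $u,v\in\ker X$, and $X(uv^T-vu^T)=0$.

\section{Gaussian Comparison Method}

\subsection{A Reformulation of the Threshold}

An upper bound on $N^*$ comes with a covariance $R$ that works against all directions in $\cC$. To prove failure we need the reverse: one subset of $\cC$ that is wide for all $R$. Three lemmas construct such a set. The first exchanges the quantifiers by a fixed-point argument.

Let $\cH$ be the closed convex cone of square-integrable functions $H=H(G)\in\R^{J\times K}$, with $G\sim\cN_J(I)$, such that $\E f(H)\le0$. Put
\[
\bar w(Q,R)=\sup\{\E\ip{GR^{1/2}}H:\ H\in\cH,\ \E H^TH\preceq Q\}.
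\]

\begin{lemma}\label{lem:alt}
If $0<n<N^*$, there is $Q\succeq0$ with $\Tr Q=1$ such that $\bar w(Q,R)\ge\sqrt n\,F(Q,R)$ for all $R\succeq0$.
\end{lemma}

The second lemma replaces constraints in expectation by pointwise constraints.

\begin{lemma}\label{lem:hard}
Let $\cT=\{H\in\cC:\|H\|_\op\le1\}$, $0<\delta<1$ and $Z\sim\cN_J(R)$. Every random matrix $H$, jointly distributed with $Z$, with $\E f(H)\le0$ and $\E H^TH\preceq I$ satisfies
\[
\E\ip ZH\le\sqrt{1+\delta}\,\big(w_\cT(R)+CK^2\delta^{-1}\|R\|_\op^{1/2}\big).
\]
\end{lemma}

The set $\cT$ may be much wider in some task directions than in others. The third lemma, based on Lewis's determinant argument \cite{Lewis}, balances it. This step keeps $J$ out of the error terms.

\begin{lemma}\label{lem:lewis}
Let $\cT\ni0$ be a compact convex subset of the operator-norm unit ball. Suppose that $m>0$ and $w_\cT(R)\ge\sqrt m\,F(I,R)$ for all $R\succeq0$. Then there is $0\prec Q\preceq I$ such that $\cT'=\cT Q^{1/2}$ satisfies
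\[
w_{\cT'}(I)\le K\sqrt m,\qquad w_{\cT'}(R)\ge\sqrt m\,\max\{F(Q,R),\tfrac12F(I,R)\}\quad\text{for all }R\succeq0 .
\]
\end{lemma}

\subsection{The Comparison Theorem}

The next theorem bounds a problem containing a Gaussian matrix by comparing two problems that contain only linear Gaussian terms.

\begin{theorem}\label{thm:comp}
Let $0<\delta<1$ and $m\ge1/\delta$. Let $\cS\subset\R^{q\times K}$ and $\cT\subset\R^{p\times K}$ be compact convex sets containing $0$. Assume that $\|U\|_F\le1$ on $\cS$, that $W^TW\preceq Q\preceq I$ on $\cT$, and that $w_\cT(I)\le K\sqrt m$. Suppose that, for $y\sim\cN_q(Q+\delta^2I)$ and every function $U=U(y)\in\cS$,
\begin{equation}\label{eq:hyp}
\E\ip yU\le\sqrt{1-\delta}\;w_\cT(\E U^TU).
\end{equation}
Then, for independent standard Gaussian $A\in\R^{q\times p}$ and $G\in\R^{q\times K}$,
\[
\E\max_{U\in\cS}\min_{W\in\cT}\ip U{AW+\delta G}\le CK(m/\delta)^{1/4}.
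\]
\end{theorem}

The proof regularizes both players and gradually replaces $A$ by linear Gaussian terms. Strong convexity makes the contribution of the nonsymmetric overlaps small. The covariance of the new term acting on $W$ must match $\E U^TU$, which is not known in advance, and we enforce the match by a maximum principle. Adapting an interpolation to the overlap is an idea of Barbier and Macris \cite{BM}, and the argument at a contact point is in the spirit of Mourrat \cite{Mourrat}.

Theorem \ref{thm:comp} shows that the cone of directions left after most of the samples has small width. A few more samples remove it entirely, by a matrix version of Mendelson's method \cite{Men}.

\begin{lemma}\label{lem:kill}
Let $\cK\subset\R^{q\times K}$ be a closed cone, and let $w(\cK)=\E\max\{\ip GU:U\in\cK,\ \|U\|_F\le1\}$. If $\ell\ge K$ and $w(\cK)\le\sqrt\ell/20$, then with probability at least $1-e^{-\ell/8}$ a standard Gaussian $X'\in\R^{\ell\times q}$ satisfies $X'U\ne0$ for all nonzero $U\in\cK$.
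\end{lemma}

Part (i) of Theorem \ref{thm:main} follows by applying these two results to descent directions. Part (ii) follows by applying them to dual certificates.

\subsection{Graphs Estimated from the Outputs}

In \cite{Chen}, the graph is obtained by thresholding output correlations, so it depends on $X$. The threshold remains valid for this procedure. Centering the data amounts to replacing $N$ by $N-1$, after which the correlations are functions of $Y^TY$.

\begin{theorem}\label{thm:data}
Let the graph, its weights, $\lambda$ and $\gamma$ be arbitrary measurable functions of $Y^TY$, and compute $N^*$ for the realized penalty. If $0<\epsilon<1$ and $N\ge CK^4\epsilon^{-7}$, the implications (i) and (ii) of Theorem \ref{thm:main} hold with probability at least $1-CK^2\log(2J)/(\epsilon^3N)$.
\end{theorem}

\section{Analysis of the Sparse Regime}

Let $S$ index the nonzero rows of $B$, and let $s=|S|$. Define
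\begin{equation}\label{eq:psi}
\psi=\min_{v_j\in\partial\omega(\beta^j),\ j\in S}\ \ \max_{h\in\{-1,0,1\}^K\setminus\{0\}}\ \frac{\sum_{j\in S}\ip{v_j}h^2}{\omega(h)^2}.
\end{equation}
Here $h$ is a signed set of outputs, $\omega(h)$ is the capacity of the corresponding cut, and $\ip{v_j}h$ is the net flow that input $j$ sends across it. Thus $\psi$ is a graph analogue of the sparsity-overlap function of \cite{OWJ}. Let $\psi_0=\max_a\|\beta_a\|_0$.

\begin{theorem}\label{thm:sparse}
For every signed weighted graph and every $B$ with $1\le s\le J/2$,
\[
\sqrt{2\log(J/s)}-4\ \le\ \sqrt{N^*/\psi}\ \le\ \sqrt{2\log(J/s)}+3\sqrt K .
\]
Moreover, $\psi_0/K\le s/K\le\psi\le2\psi_0$, and $\psi=\psi_0$ when $\gamma=0$.
\end{theorem}

When $\log(J/s)\gg K$, we obtain $N^*\sim2\psi\log(J/s)$. In this regime no graph can do worse than double the threshold of lasso. This is consistent with the robustness to spurious edges reported in \cite{Chen}.

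\section{Examples}

\paragraph{Perfect fusion saves no samples.}
Suppose $\beta_a=\sign(r_e)\beta_b$ on every edge. Then GFlasso and lasso recover $B$ for exactly the same designs. Indeed, $\Omega\ge\lambda\|\cdot\|_1$ with equality at $B$, so success of lasso implies success of GFlasso. Conversely, a competitor to one column can be copied, with signs, across its connected component at no fusion cost. Any advantage of fusion in this model must therefore come from its effect on noise.

\paragraph{Gradual change saves a factor of order $K$.}
Take a cycle of even length $K\ge4$, with $r_e=1$ and $\gamma\ge\lambda K^{3/2}$. For each of the $K$ arcs with $K/2$ vertices, let $m$ rows of $B$ equal its indicator, and let the other rows vanish. Then $\psi_0=mK/2$. Choose $v_j$ with lasso subgradient $+1$ on the arc and $-1$ off it, and with subgradient zero on the fused edges. For constant $h$, all $\ip{v_j}h$ vanish. For any other $h\in\{-1,0,1\}^K$, with edge differences $\nabla h$,
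\[
\Big(\sum_j\ip{v_j}h^2\Big)^{1/2}\le\lambda K\sqrt{mK}+2\gamma\sqrt m\,\|\nabla h\|_2\le3\sqrt m\,\omega(h).
\]
Hence $\psi\le9m=18\psi_0/K$.

\paragraph{A wrong edge can cost a factor of two.}
Let two outputs have disjoint sets of $m$ positive coefficients, all others being zero. Join them by an edge of weight $1$, and let $\gamma\ge\lambda$. Taking $h=(1,0)$ gives $\psi\ge m+m(\gamma-\lambda)^2/(\gamma+\lambda)^2$, which tends to $2\psi_0$ as $\gamma/\lambda\to\infty$.

\section{Conclusions}

We have located the recovery threshold of GFlasso with a shared Gaussian design on every signed weighted graph, including graphs estimated from the outputs. The same formula holds for every polyhedral convex penalty. Our proof establishes sharpness when $K^4=o(N)$, whereas the example in Section 3 only rules out $K$ proportional to $N$. The range in between remains open, as does the exact risk at a fixed noise level.

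\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\delta=\epsilon/20$ and $\ell=\lceil\delta N\rceil$. The assumption on $N$ gives $K\le\delta^2N$ and $\ell+1\le2\delta N$.

Both parts use the following consequence of Theorem \ref{thm:comp}. Suppose its hypotheses hold with $m\le2N$, and set $M(A)=\E_G\max_{U\in\cS}\min_{W\in\cT}\ip U{AW+\delta G}$. This function is $1$-Lipschitz, since $\|UW^T\|_F\le1$. Its mean is at most $CK(2N/\delta)^{1/4}$, which is at most $\delta\sqrt\ell/40$ by the assumption on $N$. Therefore
\begin{equation}\label{eq:M}
\Pr\big(M(A)>\delta\sqrt\ell/20\big)\le e^{-c\epsilon^3N}.
\end{equation}

\paragraph{Part (i).}
Let $n=(1-19\delta)N>N^*$. Choose $R$ and $V$ as in \eqref{eq:Nstar}, and change task coordinates so that $R=I$. For every $U=U(Z)\in\cS:=\{H\in\cC:\|H\|_F\le1\}$, we have $\ip VU\le0$. Hence, by \eqref{eq:fid},
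\[
\E\ip ZU\le\E\ip{Z-V}U\le\sqrt n\,\Tr(\E U^TU)^{1/2}.
\]
Let $m=N-\ell$, let $\cT$ be the operator-norm unit ball of $\R^{m\times K}$, and let $Q=I$. Then $w_\cT(I)\le K\sqrt m$, and for every $R'\succeq0$,
\[
w_\cT(R')=\E\|GR'^{1/2}\|_*\ge(\sqrt m-\sqrt K)\Tr R'^{1/2}.
\]
Condition \eqref{eq:hyp} holds because $(1+\delta^2)n\le(1-5\delta)N\le(1-\delta)(\sqrt m-\sqrt K)^2$.

Let $A^T$ consist of the first $m$ rows of $X$, and let $\cK=\{H\in\cC:A^TH=0\}$. Restricting the maximum in $M$ to $\cK$ gives $\delta w(\cK)\le M(A)$. Now apply \eqref{eq:M}, and then Lemma \ref{lem:kill} to the remaining $\ell$ rows.

\paragraph{Part (ii).}
Apply Lemma \ref{lem:alt} with $n=(1+19\delta)N<N^*$. Write the resulting matrix as $P^TP$, where $P\in\R^{k\times K}$ has full row rank. Every $H$ with $\E H^TH\preceq P^TP$ has the form $H'P$ with $\E H'^TH'\preceq I_k$. Also $F(P^TP,R)=F(I_k,PRP^T)$, and $PRP^T$ ranges over all positive semidefinite $k\times k$ matrices.

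It suffices to find a nonzero $H'$ with $f(H'P)\le0$ and $XH'=0$. We may therefore replace $\cD$ by $\cD P^T$ and $K$ by $k\le K$. After this replacement, Lemmas \ref{lem:alt} and \ref{lem:hard} give, for all $R\succeq0$,
\[
w_\cT(R)\ge\Big(\sqrt{\tfrac n{1+\delta}}-\tfrac{CK^2}\delta\Big)F(I,R)\ge\sqrt m\,F(I,R),\qquad m:=(1+10\delta)N.
\]
Here we used $\sqrt{n/(1+\delta)}\ge(1+6\delta)\sqrt N$ and $CK^2/\delta\le\delta\sqrt N$. Change task coordinates as in Lemma \ref{lem:lewis}, obtaining $Q$ and $\cT'\subset\cC$ with $W^TW\preceq Q$ on $\cT'$.

Let $q=N+1+\ell$, and let $\cS$ be the Frobenius unit ball of $\R^{q\times K}$. For $y\sim\cN_q(Q+\delta^2I)$ and $R=\E U^TU$, \eqref{eq:fid} gives
\[
\E\ip yU\le\sqrt q\,\big(F(Q,R)+\delta F(I,R)\big)\le(1+2\delta)\sqrt{q/m}\;w_{\cT'}(R).
\]
Since $(1+2\delta)^3\le(1-\delta)(1+10\delta)$, condition \eqref{eq:hyp} holds for $\cS$ and $\cT'$.

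For a standard Gaussian $A\in\R^{q\times J}$, let $\cK=\{U:\ip U{AH}\ge0\text{ for all }H\in\cC\}$. Again $\delta w(\cK)\le M(A)$. Take an independent standard Gaussian $X'\in\R^{\ell\times q}$. By \eqref{eq:M} and Lemma \ref{lem:kill}, with the required probability no nonzero $U\in\cK$ has $X'U=0$. We work on this event.

Let the columns of $O\in\R^{q\times(N+1)}$ be an orthonormal basis of $\ker X'$, chosen independently of $A$. Then $X^+=O^TA$ is a standard Gaussian matrix. If $\ip U{X^+H}\ge0$ for all $H\in\cC$, then $OU\in\cK$ and $X'OU=0$, so $U=0$. Thus the convex cone $X^+\cC$ lies in no half-space, and it equals $\R^{(N+1)\times K}$. Choose $H\in\cC$ such that the last row of $X^+H$ is its only nonzero row. Then $H\ne0$, and $H$ is annihilated by the first $N$ rows of $X^+$, which have the law of $X$. \qed

\subsection{Proof of Lemma \ref{lem:alt}}

We first record some properties of $\bar w$. By rotation invariance, $R^{1/2}$ in its definition can be replaced by any $K\times K$ matrix $A$ with $A^TA=R$. Hence $A\mapsto\bar w(Q,A^TA)$ is convex and $\sqrt{J\Tr Q}$-Lipschitz. In $Q$, the function $\bar w$ is nondecreasing and homogeneous of degree $1/2$, so it is continuous on $Q\succ0$. It is upper semicontinuous on $Q\succeq0$, because bounded sequences in $L^2$ have weakly convergent subsequences, and $\E f(H)$ and $\E\|Hv\|_2^2$ are weakly lower semicontinuous.

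\paragraph{A response to each $R$.}
Fix $R\succ0$, and put $Z=GR^{1/2}$. Regard a random matrix as an operator from $\R^K$ to $L^2(\R^J)$. By duality of the operator and nuclear norms, the norm $\Delta\mapsto\|R^{-1/2}(\E\Delta^T\Delta)R^{-1/2}\|_\op^{1/2}$ has dual norm $H\mapsto F(\E H^TH,R)$.

Apply \eqref{eq:Nstar} with covariance $R/\tau^2$. It shows that, in the first of these norms, $Z$ has distance at least $\sqrt{N^*}$ from the convex set $\{\tau V:\tau>0,\ V(G)\in\cD\}$. By separation, some $H$ of dual norm one satisfies $\E\ip{Z-\tau V}H\ge\sqrt{N^*}$ for all such $\tau$ and $V$. Letting $\tau\to\infty$ gives $H\in\cH$, and letting $\tau\to0$ gives $\E\ip ZH>\sqrt n$. Considering small multiples of $H$, we see that the strongly concave function
\[
H\mapsto\E\ip{GR^{1/2}}H-\sqrt n\,F(\E H^TH,R)-\tfrac12\E\|H\|_F^2
\]
has a positive maximum over $\cH$. Its unique maximizer $H_R$ is nonzero, and by strong concavity it is continuous in $R$ for the $L^2$ norm. The continuous map $\mathsf Q(R)=\E H_R^TH_R/\E\|H_R\|_F^2$ therefore satisfies
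\begin{equation}\label{eq:resp}
\bar w(\mathsf Q(R),R)\ge\sqrt n\,F(\mathsf Q(R),R).
\end{equation}

\paragraph{A response to each $Q$.}
Fix $0<\eta<1$. For $Q\succeq0$ with trace one, let $Q'=Q+\eta I$, and minimize
\[
g(Q',R)=\bar w(Q',R)-\sqrt n\,F(Q',R)+\Tr R
\]
over $R\succeq0$. Each such $R$ is uniquely of the form $A^TA$ with $A=PQ'^{-1/2}$ and $P\succeq0$. In this parametrization $F(Q',R)=\Tr P$, so $g$ is strongly convex in $P$. The minimizer $\mathsf R(Q)$ is thus unique and continuous in $Q$. Comparison with $R=0$, together with $F(Q',R)^2\le\Tr Q'\,\Tr R$, gives $\Tr\mathsf R(Q)\le n(1+K)$.

\paragraph{A fixed point.}
By Brouwer's theorem, some $Q_\eta$ satisfies $Q_\eta=\mathsf Q(R_\eta+\eta I)$, where $R_\eta=\mathsf R(Q_\eta)$. As $\eta\to0$ with all other parameters fixed, \eqref{eq:resp} and \eqref{eq:fid} give
\[
\bar w(Q_\eta+\eta I,R_\eta)\ge\bar w(Q_\eta,R_\eta+\eta I)-\sqrt{JK\eta}\ge\sqrt n\,F(Q_\eta+\eta I,R_\eta)-O(\sqrt\eta).
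\]
Since $R_\eta$ is a minimizer, $g(Q_\eta+\eta I,R)\ge-O(\sqrt\eta)$ for every $R\succeq0$. By upper semicontinuity, any limit point $Q$ of $Q_\eta$ satisfies $g(Q,R)\ge0$ for every $R$. Replace $R$ by $t^2R$, divide by $t$, and let $t\downarrow0$. \qed

\subsection{Proof of Lemma \ref{lem:hard}}

Assume $R\ne0$. Take a $(\delta/K)$-net, in operator norm, of the positive semidefinite matrices of trace one, and add $(\delta/K)I$ to each point. We obtain a set $\mathcal L$ with $\log|\mathcal L|\le K^2\log(1+2K/\delta)\le2K^3/\delta$. Each $\Lambda\in\mathcal L$ has $\Lambda\succeq(\delta/K)I$ and $\Tr\Lambda=1+\delta$. Every positive semidefinite matrix of trace one is dominated by some $\Lambda\in\mathcal L$. Define
\[
d(\Lambda,\tau)=\min_{V\in\cD}\|(Z-\tau V)\Lambda^{-1/2}\|_F,\qquad d(\Lambda)=\inf_{\tau\ge0}d(\Lambda,\tau).
\]
With $Z=GR^{1/2}$, these are $L$-Lipschitz functions of $G$, where $L=(K\|R\|_\op/\delta)^{1/2}$.

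By the minimax theorem, $\max_{W\in\cT}\ip ZW=\inf_{\tau\ge0,V\in\cD}\|Z-\tau V\|_*$. Also, $\|\Delta\Lambda^{-1/2}\|_F\le\|\Delta\|_*$ whenever $\Lambda\succeq(\Delta^T\Delta)^{1/2}/\|\Delta\|_*$. Hence $\E\min_{\Lambda\in\mathcal L}d(\Lambda)\le w_\cT(R)$. By the sub-Gaussian maximal inequality, some fixed $\Lambda\in\mathcal L$ has
\[
\E d(\Lambda)\le w_\cT(R)+L\sqrt{2\log|\mathcal L|}.
\]

Next we fix $\tau$. Let $d^-(\tau)$ and $d^+(\tau)$ be the infima of $d(\Lambda,\cdot)$ over $[0,\tau]$ and $[\tau,\infty)$. Their minimum is $d(\Lambda)$. Their maximum is $d(\Lambda,\tau)$, because $d(\Lambda,\cdot)$ is convex. The continuous function $\E(d^--d^+)$ is nonnegative at $0$ and has nonpositive upper limit at infinity. Choose $\tau$ where its absolute value is at most $L$. The variance bound gives $\E|d^--d^+|\le3L$, and then
\[
\big(\E d(\Lambda,\tau)^2\big)^{1/2}\le\E d(\Lambda)+4L\le w_\cT(R)+CK^2\delta^{-1}\|R\|_\op^{1/2}.
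\]
Let $V$ attain $d(\Lambda,\tau)$. Since $\E\ip VH\le\E f(H)\le0$, the Cauchy--Schwarz inequality gives
\[
\E\ip ZH\le\E\ip{Z-\tau V}H\le\big(\E d(\Lambda,\tau)^2\big)^{1/2}(\Tr\Lambda)^{1/2},
\]
which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:lewis}}

The function $\nu(A)=w_\cT(A^TA)=\E\max_{W\in\cT}\ip{GA}W$ is a norm on $K\times K$ matrices, invariant under orthogonal multiplication on the left. Let $A_0$ maximize $|\det A|$ subject to $\nu(A)\le K\sqrt m$. Comparison with a rescaling of $(I+tA)A_0$ gives, for $t>0$,
\[
|\det(I+tA)|\le\big(1+t\,\nu(AA_0)/(K\sqrt m)\big)^K.
\]
Letting $t\downarrow0$ gives $\sqrt m\Tr A\le\nu(AA_0)$. By invariance, $\sqrt m\|A\|_*\le\nu(AA_0)$. With $Q_0=(A_0^TA_0)^{-1}$, we have shown that
\[
w_\cT(R)\ge\sqrt m\,F(Q_0,R)\ \text{ for all }R\succeq0,\qquad w_\cT(Q_0^{-1})\le K\sqrt m.
\]
Set $Q=(I+Q_0)^{-1}$. Monotonicity gives $w_\cT(Q)\le K\sqrt m$, and \eqref{eq:fid} gives $\sqrt m\,F(Q^{-1},R)\le2w_\cT(R)$. To conclude, put $R'=Q^{1/2}RQ^{1/2}$ and note that $w_{\cT'}(R)=w_\cT(R')$, $F(I,R')=F(Q,R)$ and $F(Q^{-1},R')=F(I,R)$. \qed

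\subsection{Proof of Theorem \ref{thm:comp}}

Put $\mu=(m/\delta)^{1/4}\ge1$ and $\eta=1/(\mu\sqrt\delta)\le1$, so that $\eta\sqrt m=\mu$. For $x\in\R^{q\times p}$, $y\in\R^{q\times K}$, $z\in\R^{p\times K}$ and $\Lambda\succeq0$, define
\[
\Phi(x,y,z,\Lambda)=\max_{U\in\cS}\min_{W\in\cT}\Big\{\ip U{xW+y}+\ip zW+\frac\mu2\|W\|_F^2-\frac{K\mu}2\|U\|_F^2-\ip\Lambda{U^TU}\Big\}.
\]
From now on, $(U,W)$ denotes the unique saddle point. The gradients of $\Phi$ in $x,y,z,\Lambda$ are $UW^T$, $U$, $W$ and $-U^TU$. The function $\Phi$ is convex in $y$ and concave in $z$.

\paragraph{Step 1: derivatives of the saddle point.}
Fix $\Lambda$. Change $(x,y,z)$ by $(dx,dy,dz)$, and let $(U',W')=(U+dU,W+dW)$ be the new saddle point. Add the first-order optimality inequalities at the two points. The terms containing $x$ cancel, and we obtain
\[
K\mu\|dU\|_F^2+\mu\|dW\|_F^2\le\ip{dU}{dx\,W'+dy}-\ip{dW}{dx^TU'+dz}.
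\]
Thus, as functions of $(y,z)$, $U$ is $1/(\mu\sqrt K)$-Lipschitz and $W$ is $1/\mu$-Lipschitz. As functions of $(x,y,z)$, they are Lipschitz with twice these constants. In particular, $\Phi$ has a Lipschitz gradient in $(x,y,z)$, and a Hessian almost everywhere.

Write $y_i,z_j,U_i,W_j$ for rows, viewed as vectors in $\R^K$, and define the $K\times K$ matrices
\[
\chi_y=\sum_i\nabla^2_{y_i}\Phi\succeq0,\qquad\chi_z=-\sum_j\nabla^2_{z_j}\Phi\succeq0 .
\]
Note that $\Tr\chi_z\le pK/\mu$.

The saddle point $(U',W')$ at $(x+dx,y,z)$ is also the saddle point at $(x,\,y+dx\,W',\,z+dx^TU')$, because the optimality conditions coincide. At points of differentiability, differentiating $(U,W)$ in $x_{ij}$ is therefore the same as differentiating in the direction $\xi_{ij}=(e_iW_j^T,e_jU_i^T)$ of the variables $(y,z)$. Since $\partial\Phi/\partial x_{ij}=\ip{U_i}{W_j}$, the Laplacian in $x$ is
\begin{equation}\label{eq:lap}
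\Delta_x\Phi=\sum_{i,j}\nabla^2_{(y,z)}\Phi[\xi_{ij},\xi_{ij}]=\ip{W^TW}{\chi_y}-\ip{U^TU}{\chi_z}+2\rho .
\end{equation}
The mixed term is
\[
\rho=\sum_{i,j,a,b}W_{ja}\frac{\partial U_{ia}}{\partial z_{jb}}U_{ib}=\sum_{a,b}\ip{Ue_be_a^T}{D_zU[We_ae_b^T]},
\]
and the Lipschitz bound on $U$ gives
\[
|\rho|\le\frac1{\mu\sqrt K}\sum_b\|Ue_b\|_2\sum_a\|We_a\|_2\le\frac K\mu .
\]

\paragraph{Step 2: interpolation.}
For $0\le t\le1$ and $R\succeq0$, take independent
\[
x=\sqrt{1-t}\,A,\qquad y\sim\cN_q(tQ+\delta^2I),\qquad z\sim\cN_p(t(1-\delta)R+\eta^2I).
\]
For $\alpha,\kappa>0$, set
\[
\Psi(t,R,\Lambda)=\E\Phi+\ip\Lambda R+\frac\alpha2\|\Lambda\|_F^2-\kappa\Tr R,\qquad v(t,R)=\min_{\Lambda\succeq0}\Psi(t,R,\Lambda).
\]
The function $\Psi$ is continuous. It is continuously differentiable for $t<1$, where the Gaussian laws are nondegenerate. The minimizer $\Lambda$ is unique by strong convexity, so by Danskin's theorem the derivatives of $v$ are those of $\Psi$ at this minimizer. Gaussian integration by parts gives
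\begin{align}
\partial_t\Psi&=\tfrac12\E\big[-\Delta_x\Phi+\ip Q{\chi_y}-(1-\delta)\ip R{\chi_z}\big],\label{eq:dt}\\
\nabla_R\Psi&=\Lambda-\kappa I-\tfrac12t(1-\delta)\E\chi_z .\notag
\end{align}

Let $C_0$ be a universal constant, fixed in Step 4, and maximize $v(t,R)+C_0K\mu t$ over $t\in[0,1]$ and $R\succeq0$. Because $0\in\cS$ and $0\in\cT$, we have $-\sqrt K\|z\|_F\le\Phi\le\|y\|_F$. The term $-\kappa\Tr R$ thus ensures that a maximizer $(t,R)$ exists, with $R$ bounded independently of $\alpha$. Comparison with $\Lambda=0$ then bounds $\alpha\|\Lambda\|_F^2$, so $\alpha\Lambda=o(1)$. Here and below, $o(1)$ refers to $\alpha\to0$ with all other parameters fixed.

At this maximizer, write $\widehat R=\E U^TU\preceq I$. Optimality in $\Lambda$ gives
\begin{equation}\label{eq:kkt}
\Sigma:=R-\widehat R+\alpha\Lambda\succeq0,\qquad\ip\Sigma\Lambda=0 .
\end{equation}
We claim that $t=1$ for all small $\alpha$. Suppose, in Steps 3 and 4, that $t<1$.

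\paragraph{Step 3: the covariance matches the Gram matrix.}
Optimality in $R$ shows that $\Gamma=-\nabla_R\Psi$ satisfies $\Gamma\succeq0$ and $\ip\Gamma R=0$. The matrix $\Gamma+\Lambda$ dominates $\kappa I$ and is bounded independently of $\alpha$. By \eqref{eq:kkt},
\[
\kappa\Tr\Sigma\le\ip{\Gamma+\Lambda}\Sigma=\ip\Gamma\Sigma\le\ip\Gamma{\alpha\Lambda}\le\ip{\Gamma+\Lambda}{\alpha\Lambda}=o(1).
\]
Hence $R=\widehat R+o(1)$, and in particular $R\preceq2I$ for small $\alpha$.

Let $\varphi$ be the positive part of the largest eigenvalue of $(1-\delta)\widehat R-U^TU$. Combining \eqref{eq:lap}, \eqref{eq:dt} and $W^TW\preceq Q$, we get
\begin{equation}\label{eq:dt2}
\partial_tv\ge-\tfrac12\E[\varphi\Tr\chi_z]-K/\mu-o(1).
\end{equation}

\paragraph{Step 4: the fluctuation term.}
As a function of the underlying standard Gaussian variables, $U$ is $L$-Lipschitz with $L=C/(\mu\sqrt K)$. For $u\ge1$, put $\theta=C'uKL^2/\delta^2$, where $C'$ is a large universal constant. Take a $1/4$-net, with at most $9^K$ points, of the unit sphere of the quadratic form $\widehat R+\theta I$.

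For each $h$ in the net, $\|Uh\|_2$ is $L/\sqrt\theta$-Lipschitz and has second moment $h^T\widehat Rh\le1$. By concentration and a union bound, with probability at least $1-e^{-u}$ we have $|h^T(U^TU-\widehat R)h|\le\delta/2$ throughout the net. On this event $U^TU\succeq\widehat R-\delta(\widehat R+\theta I)$, so $\varphi\le\delta\theta$. Integrating the tail gives
\[
(\E\varphi^2)^{1/2}\le CKL^2/\delta\le C\eta^2 .
\]

Write $z=z'+\eta G'$, with $G'$ standard Gaussian and independent of $z'$. The function $\varphi$ is $2/(\mu\sqrt K)$-Lipschitz in $z$, and $\|W\|_F\le\sqrt K$. The nonnegative variable $\max_{W'\in\cT}\ip{-G'}{W'}$ has $L^2$ norm at most $K\sqrt m+\sqrt K$. Since $\Tr\chi_z=-\mathrm{div}_zW$, integration by parts in $G'$ gives
\[
\E[\varphi\Tr\chi_z]=\eta^{-1}\E\big[\varphi\ip{-G'}W\big]+\E\ip{\nabla_z\varphi}W\le C\eta K\sqrt m+2/\mu\le CK\mu .
\]
By \eqref{eq:dt2}, $\partial_tv>-C_0K\mu$ for a suitable universal $C_0$ and all small $\alpha$. This contradicts maximality at $t<1$, and proves the claim.

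\paragraph{Step 5: the endpoints.}
At $t=1$ we have $x=0$, so the two players decouple and $U$ is a function of $y$. By \eqref{eq:kkt}, $\ip\Lambda{R-\widehat R}=-\alpha\|\Lambda\|_F^2$. Also $(1-\delta)\widehat R\preceq(1-\delta)R+\eta^2I$ for small $\alpha$. Therefore, by \eqref{eq:hyp},
\[
v(1,R)\le\E\ip yU-w_\cT\big((1-\delta)R+\eta^2I\big)+K\mu/2\le K\mu/2 .
\]
At $t=0$, take $R=I$ and use $U^TU\preceq I$ on $\cS$ to obtain
\[
v(0,I)\ge\E\max_{U\in\cS}\min_{W\in\cT}\ip U{AW+\delta G}-K\mu/2-\eta K\sqrt m-\kappa K .
\]
Maximality gives $v(0,I)\le v(1,R)+C_0K\mu$. Since $\eta\sqrt m=\mu$ and $\kappa$ is arbitrary, the expectation is at most $(C_0+2)K\mu$. \qed

\subsection{Proof of Lemma \ref{lem:kill}}

Assume $\cK\ne\{0\}$. Let $x_i$ be the rows of $X'$, and let $g=\min_U\sum_i\|U^Tx_i\|_2$, where $U$ ranges over $\cK$ with $\|U\|_F=1$. For each such $U$, we have $\E\|U^Tx_i\|_2\ge\sqrt{2/\pi}$. Let $g_1,\dots,g_\ell$ and $\Gamma\in\R^{\ell\times K}$ be independent and standard Gaussian. Gaussian symmetrization, followed by the Sudakov--Fernique inequality conditionally on $X'$, gives
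\[
\sqrt{2/\pi}\,\ell-\E g\le\sqrt{2\pi}\,\E\max_U\sum_ig_i\|U^Tx_i\|_2\le\sqrt{2\pi}\,\E\max_U\ip{X'^T\Gamma}U .
\]
Given $\Gamma$, the matrix $X'^T\Gamma$ has law $\cN_q(\Gamma^T\Gamma)$. The last expectation is therefore at most $w(\cK)\,\E\|\Gamma\|_\op\le\ell/10$. Hence $\E g\ge\ell/2$. Since $g$ is $\sqrt\ell$-Lipschitz, $\Pr(g=0)\le e^{-\ell/8}$. \qed

\subsection{Proof of Theorem \ref{thm:data}}

We may assume $B\ne0$ and $N<J$, since otherwise the claim follows from Theorem \ref{thm:main} or from $N^*\le J$. Let $P\in\R^{J\times k}$ be an orthonormal basis of the column space of $B$, so that $k\le K$. Then $Y^TY$ is a function of $M=P^TX^TXP$. The event that (i) or (ii) is violated depends only on $M$ and on the projection $\Pi$ onto the row space of $X$. If these were independent, Theorem \ref{thm:main} would bound its probability by $p=2e^{-c\epsilon^3N}$. By data processing for relative entropy, as in \cite{Bassily}, its true probability is at most
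\[
\big(I(M;\Pi)+\log2\big)/\log(1/p).
\]

It remains to bound the mutual information. Let $M_d$ denote a $k\times k$ Wishart matrix with $d$ degrees of freedom and identity covariance, so that $M\sim M_N$. By rotation invariance, given $\Pi$, the restriction of $X^TX$ to the row space is an $N\times N$ Wishart matrix with $J$ degrees of freedom. Thus $M$ has the conditional law of $\Sigma^{1/2}M_J\Sigma^{1/2}$, where $\Sigma=P^T\Pi P$. This linear map of symmetric matrices has Jacobian $(\det\Sigma)^{(k+1)/2}$. Writing $\mathsf h$ for differential entropy, we get
\[
I(M;\Pi)=\mathsf h(M_N)-\mathsf h(M_J)+\tfrac{k+1}2\big(\E\log\det M_J-\E\log\det M_N\big).
\]
Adding an independent summand does not decrease entropy, so $\mathsf h(M_N)\le\mathsf h(M_J)$. The determinant of $M_d$ is distributed as a product of chi-squared variables with $d,\dots,d-k+1$ degrees of freedom. Hence $\E\log\det M_J\le k\log J$, and $\E\log\det M_N\ge0$ because $N>k$. Therefore $I(M;\Pi)\le K^2\log J$. \qed

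\subsection{Proof of Theorem \ref{thm:sparse}}

For $h\in\R^K$, let $h^{(t)}_a=\sign(h_a)\mathbf 1\{|h_a|>t\}$. Then $h=\int_0^\infty h^{(t)}dt$. Since this thresholding is odd and monotone, $\omega(h)=\int_0^\infty\omega(h^{(t)})dt$. By the triangle inequality, the maximum in \eqref{eq:psi} is unchanged if $h$ ranges over all nonzero vectors.

\paragraph{Bounds on $\psi$.}
Each $|\ip{v_j}h|$ is at most $\omega(h)$, so $\psi\le s$. Let $\Gamma=\sum_{j\in S}v_jv_j^T$ for optimal $v_j$, and let $\Gamma^+$ be its pseudoinverse. For $h=\beta^j/\omega(\beta^j)$,
\[
1=\ip{v_j}h^2\le(v_j^T\Gamma^+v_j)(h^T\Gamma h)\le\psi\,v_j^T\Gamma^+v_j .
\]
Summing over $j\in S$ gives $s\le K\psi$.

Next write $\omega(h)=\sum_i|\ip{c_i}h|$, with one vector $c_i$ for each vertex and each edge. For the choice $v_j=\sum_i\sign(\ip{c_i}{\beta^j})c_i$, the triangle inequality gives $\psi\le\max_i\|Bc_i\|_0\le2\psi_0$. If $\gamma=0$, the middle quantity equals $\psi_0$, and taking $h=e_a$ gives the reverse inequality.

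\paragraph{Upper bound on $N^*$.}
Put $L=\log(J/s)$ and $r=\sqrt{2L}+\sqrt K$. Fix $\psi'>\psi$. For small $\eta>0$, the matrix $R=(\Gamma+\eta I)/(\psi'r^2)$ satisfies $r^2h^TRh\le\omega(h)^2$ for all $h$. Hence $R^{1/2}$ maps the Euclidean ball of radius $r$ into $\partial\omega(0)$.

For a zero row, write $z=R^{1/2}g$ with $g$ standard Gaussian, and choose $v=z\min\{1,r/\|g\|_2\}$. By rotation invariance and concentration,
\[
\E(z-v)(z-v)^T=K^{-1}\E(\|g\|_2-r)_+^2\,R\preceq2K^{-1}e^{-L}R .
\]
For the nonzero rows, use the optimal constant vectors $v_j$. Their total contribution is $sR+\Gamma\preceq(s+\psi'r^2)R$. Letting $\psi'\downarrow\psi$ and using $s\le K\psi$, we obtain $N^*\le\psi(r^2+K+2)\le\psi(\sqrt{2L}+3\sqrt K)^2$.

\paragraph{Lower bound on $N^*$.}
Let $n,R,V$ be feasible in \eqref{eq:Nstar}, and let $\bar v_j\in\partial\omega(\beta^j)$ be the mean of row $j$ of $V$. Jensen's inequality gives $\sum_{j\in S}\bar v_j\bar v_j^T\preceq nR$. Therefore some $h$ with $\omega(h)=1$ has $h^TRh\ge\psi/n$. On the zero rows, $|\ip{V_j}h|\le1$. Put $x=\sqrt{n/\psi}$, and let $g\sim N(0,1)$. Evaluating \eqref{eq:Nstar} in the direction $h$ gives
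\[
\E(|g|-x)_+^2\le\frac n{J-s}\le2x^2e^{-L}.
\]
The left side is at least $\Pr(x+1\le|g|\le x+2)\ge\sqrt{2/\pi}\,e^{-(x+2)^2/2}$. Thus
\[
e^L\le\sqrt{2\pi}\,x^2e^{(x+2)^2/2}\le e^{(x+4)^2/2},
\]
and $x\ge\sqrt{2L}-4$. \qed

\end{document}
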